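# Forbidden minors for the intersection of several knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louveaux and Weismantel proved that every forbidden minor of two binary knapsack constraints is a cover for a conic combination of them, provided that one constraint has weights in $\{-1,0,1\}$. We extend this theorem by counting the rounds of single knapsack cuts that must precede the conic combination. Suppose that one constraint is arbitrary and that $k$ others have integer weights of absolute value at most $\Delta$. We bound the number of rounds by an explicit function of $k$ and $\Delta$ alone, which is less than $k^2(2k\Delta)^{2k}$ and vanishes for $k=\Delta=1$. Two arbitrary constraints need at most one round. In contrast, two arbitrary constraints together with one cardinality constraint can need a number of rounds that is linear in the number of variables. This determines exactly which numbers of arbitrary and of bounded constraints admit a bound independent of the dimension.

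## 1 Introduction

Covers have been the basic tool for the binary knapsack polytope since the work of Balas [2] and Wolsey [16]. When several knapsack constraints are imposed together, further combinatorial inequalities appear, such as the incomplete set inequalities of [13] and the multi-cover inequalities of [9]. One would like to know how many of them can be recovered by treating one knapsack at a time.

Louveaux and Weismantel [13] studied this question for two constraints with mixed signs. Their Theorem 1 assumes that the weights of the second constraint lie in $\{-1,0,1\}$. It states that every valid inequality $\sum_{i\in I}x_i\le |I|-1$ is then valid for a single knapsack obtained as a conic combination of the two constraints. Their Theorem 2 shows that this fails already for weights of absolute value two. An extension to larger weights must therefore allow the aggregation to be repeated.

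The operator that adds all cuts from all aggregated knapsacks is the knapsack closure of Fischetti and Lodi [11], also called the aggregation closure. Bodur et al. [4] bound its rank from below for packing and covering problems in terms of the integrality gap. Dash and Dubey [8] show that the cropped cube, which has $2^n$ inequalities, has rank $n$ for this closure. They also prove linear rank bounds for Tseitin polytopes, which have $O(n)$ inequalities. Related depth bounds appear in [12]. Our interest is in forbidden minors when the number of constraints is fixed.

We now fix the notation. Consider
$$P=\{x\in[0,1]^n: Ax\le \alpha\},\qquad X=P\cap\{0,1\}^n,$$
where all data are integers of arbitrary sign. For disjoint $I,J\subseteq\{1,\dots,n\}$, the inequality
$$\sum_{i\in I}x_i-\sum_{j\in J}x_j\le |I|-1 \tag{1}$$
is valid for $X$ exactly when the face
$$F=\{x\in[0,1]^n: x_i=1\ (i\in I),\ x_j=0\ (j\in J)\}$$
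contains no point of $X$. We then call $F$ a *forbidden minor*. Cover inequalities and incomplete set inequalities both have the form (1).

For a polytope $Q\subseteq[0,1]^n$, let
$$Q^1=\bigcap \operatorname{conv}\{z\in\{0,1\}^n: w^Tz\le w_0\}, \tag{2}$$
where $w^Tx\le w_0$ ranges over the inequalities valid for $Q$. By the Farkas lemma, it suffices to use conic combinations of the constraints that describe $Q$ within the cube. Only finitely many different sets occur in (2), so $Q^1$ is a polytope. It is contained in $Q$, it retains the binary points of $Q$, and it is monotone in $Q$. Put $Q^0=Q$ and $Q^{r+1}=(Q^r)^1$.

The *depth* of a forbidden minor $F$ is the least $r$ with $P^r\cap F=\emptyset$. As we explain below, Theorem 1 of [13] says that the depth is zero under its hypothesis.

Section 2 collects basic properties of the closure and shows that the depth is at most one for any two knapsacks. Section 3 contains our extension of the theorem of Louveaux and Weismantel: for one arbitrary constraint and $k$ constraints with weights bounded by $\Delta$, the depth is bounded in terms of $k$ and $\Delta$ only. Section 4 shows that a second arbitrary constraint cannot be admitted, since the depth can then be linear in $n$ even for $k=\Delta=1$. Together these results give a complete classification, stated in Corollary 1. Section 5 returns to two knapsacks, one of them with bounded weights, and treats all valid inequalities with small integer coefficients.

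## 2 Forbidden minors and repeated aggregation

We first relate the depth to conic combinations.

**Observation 1** *A forbidden minor $F$ has depth at most $r$ if and only if (1) is valid for the binary solutions of a single conic combination of the constraints describing $P^r$.*

*Proof:* If $P^r\cap F=\emptyset$, some inequality valid for $P^r$ is violated on all of $F$. By the Farkas lemma it can be taken to be a conic combination of the constraints. Conversely, an inequality that is violated by all binary points of $F$ is violated on all of $F$. □

In particular, depth $r$ implies that (1) is valid for $P^{r+1}$.

The next lemma adapts standard facts about Chvátal–Gomory cuts [3, 6, 7] to the closure (2). Part (i) uses the classical aggregation of equations [5].

**Lemma 1** *Let $Q\subseteq[0,1]^n$ be a polytope.*

*(i) If $Ex=e$ and $w^Tx\le w_0$ hold on $Q$, then $Q^1\subseteq\operatorname{conv}\{z\in\{0,1\}^n: Ez=e,\ w^Tz\le w_0\}$.*

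*(ii) If $\pi^Tx\le\pi_0$ holds on $Q$ and $H=\{x:\pi^Tx=\pi_0\}$, then $Q^r\cap H=(Q\cap H)^r$ for all $r$.*

*(iii) If $\pi$ and $\pi_0$ are integral and $\pi^Tx<\pi_0$ on $Q$, then $\pi^Tx\le\pi_0-1$ on $Q^1$.*

*(iv) Suppose that each of $j$ integral linear forms lies between two consecutive integers on $Q$. Consider the $2^j$ faces $D$ obtained by fixing every form to one of its two bounds. If $D^r=\emptyset$ for all of them, then $Q^{r+j}=\emptyset$.*

*Proof:* Let $\pi,\pi_0,H$ be as in (ii), and let $w^Tx\le w_0$ hold on $Q\cap H$. For large $M$, the inequality
$$(w+M\pi)^Tx\le w_0+M\pi_0$$
holds at every vertex of $Q$ and is violated by every binary $z$ with $\pi^Tz>\pi_0$. A point of $Q^1\cap H$ is a convex combination of binary solutions of this inequality. All solutions that receive positive weight must lie in $H$. Hence
$$Q^1\cap H\subseteq\operatorname{conv}\{z\in\{0,1\}^n\cap H: w^Tz\le w_0\}. \tag{3}$$

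For (i), choose $\lambda$ with $\lambda^T(Ez-e)\ne0$ for each of the finitely many binary $z$ with $Ez\neq e$. Apply (3) with $\pi=E^T\lambda$ and $\pi_0=\lambda^Te$.

For (ii), intersecting (3) over all $(w,w_0)$ gives $Q^1\cap H\subseteq(Q\cap H)^1$. The reverse inclusion follows from monotonicity, and the case of general $r$ follows by induction.

For (iii), compactness gives a valid inequality $\pi^Tx\le\pi_0-\eta$ with $\eta>0$. Its binary solutions satisfy $\pi^Tz\le\pi_0-1$.

For (iv), let first $j=1$. By (ii), the form lies strictly between its two bounds on $Q^r$. By (iii), $Q^{r+1}$ is empty. The general case follows by induction on $j$. □

The face $F$ is cut out of the cube by one supporting equation. Part (ii) therefore gives $P^r\cap F=(P\cap F)^r$, which we use without further mention.

**Proposition 1** *If $P$ is defined by two inequalities and any number of equations, then every forbidden minor has depth at most one.*

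*Proof:* By Lemma 1(i), a point of $(P\cap F)^1$ is a convex combination of binary points of $F$ that satisfy the equations and the second inequality. Since $F\cap X=\emptyset$, all these points violate the first inequality. So does their convex combination, which is impossible for a point of $P$. □

Louveaux and Weismantel define the *strength* of (1) as its largest violation over the intersection of the two knapsack polytopes. We write $s_r(F)$ for its largest violation over $P^r$. Thus $s_r(F)=1$ exactly when $r$ is smaller than the depth.

For two knapsacks, Proposition 1 shows that no violation remains after two rounds. The following example shows that the first round may achieve almost nothing, even if the second constraint has weights $\pm2$.

**Example 1** Let $q\ge1$, write $\Sigma=x_1+\dots+x_{2q+1}$, and consider
$$(2q+1)x_0+2\Sigma\le 4q+2,\qquad 2x_0-2\Sigma\le 1-2q.$$
The set $X$ consists of the binary points with $x_0=0$ and $\Sigma\ge q$. Hence $F=\{x_0=1\}$ is a forbidden minor. On $F$, the combination with multipliers $u,v\ge0$ reads $(u-v)(2\Sigma-2q-1)\le0$. It admits all binary points of $F$ with $\Sigma=q$, or all those with $\Sigma=q+1$. For $\lambda=\frac{q+1}{q+2}$ we have
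$$\lambda q+(1-\lambda)(2q+1)=q+\lambda=\lambda(q+1)+(1-\lambda)q.$$
In both cases the aggregated knapsack polytope therefore contains the point with $x_0=\lambda$ whose other coordinates are equal and sum to $q+\lambda$. Consequently $s_1(F)\ge\frac{q+1}{q+2}$.

## 3 Knapsacks with bounded weights

In this section
$$P=\{x\in[0,1]^n: a^Tx\le a_0,\ Bx\le d\}, \tag{4}$$
where $B\in\mathbb Z^{k\times n}$ has entries of absolute value at most $\Delta$, and $k,\Delta\ge1$ are integers. The integer data $a$, $a_0$ and $d$ are unrestricted. We denote the slacks by $\sigma_i(x)=d_i-(Bx)_i$ and put
$$\gamma=\big(2(k-1)\Delta+1\big)^{k-1},\qquad W=k\Delta\gamma-1.$$

We use two known results. Recall that a *Graver element* of an integer matrix is a nonzero integer kernel vector that is not the sum of two nonzero, sign-compatible integer kernel vectors.

* Every Graver element of an integer matrix with $j$ rows and entries bounded by $\Delta$ has $\ell_1$-norm at most $(2j\Delta+1)^j$ [10].
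* Any two vertices of a $q$-dimensional 0/1-polytope are joined by a path of at most $q$ edges [14].

The first step is a rounding statement. It applies when each slack is either fixed or large.

**Lemma 2** *Let $F$ be a face of the cube, let $T\subseteq\{1,\dots,k\}$, and let $\beta_i$, $i\in T$, be nonnegative integers. Put*
$$Z=\{z\in F\cap\{0,1\}^n:\sigma_i(z)=\beta_i\ \text{for } i\in T\}.$$
*If some $x\in\operatorname{conv}(Z)$ satisfies $a^Tx\le a_0$ and $\sigma_i(x)\ge W$ for all $i\notin T$, then $F\cap X\ne\emptyset$.*

*Proof:* If $|T|=k$, a point of $Z$ that minimizes $a^Tz$ belongs to $X$. Assume that $|T|\le k-1$.

Let $z',z''$ be adjacent vertices of $\operatorname{conv}(Z)$. We claim that $z''-z'$ is a Graver element of the rows of $B$ indexed by $T$. Otherwise it is a sum $g+g'$ of two nonzero kernel vectors with disjoint supports. Then $z'+g$ and $z'+g'$ are two other points of $Z$ with the same midpoint as $z'$ and $z''$, contrary to adjacency. Hence $\|z''-z'\|_1\le\gamma$.

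Choose a vertex $y$ of
$$\{y\in\operatorname{conv}(Z):\sigma_i(y)=\sigma_i(x)\ \text{for } i\notin T\}$$
that minimizes $a^Ty$. Let $\Phi$ be the face of $\operatorname{conv}(Z)$ that contains $y$ in its relative interior. Since $y$ is a vertex and at most $k$ equations were added, $\dim\Phi\le k$. Let $z$ be a vertex of $\Phi$ that minimizes $a^Tz$. Then $a^Tz\le a^Ty\le a^Tx\le a_0$.

Every vertex of $\Phi$ is within $\ell_1$-distance $k\gamma$ of $z$. Moreover, $y$ is a convex combination of these vertices in which $z$ has positive weight. Thus $\|y-z\|_1<k\gamma$, and for $i\notin T$ we obtain
$$\sigma_i(z)>W-k\Delta\gamma=-1.$$
As $\sigma_i(z)$ is an integer, it is nonnegative. Hence $z\in F\cap X$. □

The usual way to bound a rank is to remove supporting faces one integer level at a time, as in [7]. We apply this scheme simultaneously to all affine pieces of a convex function of the slacks. The function is chosen so that, on each piece, every slack is either large or confined to a unit interval.

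**Theorem 1** *Every forbidden minor of the system (4) has depth at most*
$$\tfrac12\,k(k+2)\,W(W+1).$$
*This number is less than $k^2(2k\Delta)^{2k}$, and it is zero for $k=\Delta=1$.*

*Proof:* The last sentence holds because $W+1\le\frac12(2k\Delta)^k$, and because $W=0$ for $k=\Delta=1$.

Let $F$ be a forbidden minor and $G=P\cap F$. Put $\tau_i=W-\sigma_i$, so that $\tau_i\le W$ on $G$. For $c\in\{0,\dots,W\}^k$ define the affine function
$$\ell_c(x)=\sum_{i=1}^k\ \sum_{h=0}^{c_i-1}\big(\tau_i(x)-h\big).$$
Its coefficients and its constant term are integers. On $G$ we have $\ell_c\le R_0:=\frac12kW(W+1)$ for all $c$.

We claim the following. If $R\geq 1$ is an integer and $Q=G^t$ satisfies $\ell_c\le R$ for all $c$, then $Q^{k+2}$ satisfies $\ell_c\le R-1$ for all $c$.

Fix $c$ and let $D=\{x\in Q:\ell_c(x)=R\}$. On $D$ we have $\ell_c\ge\ell_{c'}$ for every $c'$. If $c_i\ge1$, comparison with $c'=c-e_i$ gives $\tau_i\ge c_i-1$. If $c_i<W$, comparison with $c'=c+e_i$ gives $\tau_i\le c_i$. The latter inequality also holds if $c_i=W$. With $T=\{i:c_i\ge1\}$, every point of $D$ therefore satisfies
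$$c_i-1\le\tau_i\le c_i\quad(i\in T),\qquad \sigma_i\ge W\quad(i\notin T).$$

Let $D'$ be a face of $D$ obtained by fixing each $\tau_i$, $i\in T$, to one of its two bounds. This fixes the corresponding slacks to nonnegative integers $\beta_i$. By Lemma 1(i), $(D')^1\subseteq\operatorname{conv}(Z)$, with $Z$ as in Lemma 2. A point of $(D')^1$ would satisfy all hypotheses of Lemma 2, whereas $F\cap X=\emptyset$. Hence $(D')^1=\emptyset$.

Lemma 1(iv) now gives $D^{k+1}=\emptyset$. By Lemma 1(ii), $\ell_c<R$ on $Q^{k+1}$. By Lemma 1(iii), $\ell_c\le R-1$ on $Q^{k+2}$. This proves the claim.

Apply the claim $R_0$ times. On $G^{(k+2)R_0}$ all functions $\ell_c$ are nonpositive. Taking $c=e_i$ shows that $\sigma_i\ge W$ on this polytope for every $i$. If $W=0$, the same conclusion holds trivially. Now use Lemma 2 with $T=\emptyset$, in which case $\operatorname{conv}(Z)=F$. It shows that $G^{(k+2)R_0}$ is empty. □

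By Observation 1, the case $k=\Delta=1$ gives Theorem 1 of [13].

A much weaker bound that is independent of $n$ can be extracted from earlier work. One merges the equal columns of $B$, a folklore device described in [15], and applies the bound of [7] on the Chvátal rank of a polytope without integer points. The result is exponential in $(2\Delta+1)^k$. The bound of Theorem 1 is polynomial in $\Delta$ for every fixed $k$.

## 4 The strength of forbidden minor inequalities for three knapsacks

Proposition 1 allows two arbitrary constraints, and Theorem 1 allows any fixed number of bounded ones. We show that the two results cannot be combined.

We first construct a system of many equations and three inequalities that needs linearly many rounds. The equations are then absorbed into two of the inequalities. Until that last step we work in the cube $[-1,1]^\nu$, with $\{-1,1\}^\nu$ as the set of binary points. This affine change of coordinates commutes with (2).

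The following lemma guarantees that a point survives one round. For steps along single coordinates, it is the rounding property of the knapsack closure found in [8]; see also [6, 12]. We need steps that change several coordinates, and walks that change a coordinate more than once.

**Lemma 3** *Let $Q\subseteq[-1,1]^\nu$ be a polytope and $p\in\{-1,0,1\}^\nu$. Let $z^0,\dots,z^L\in\{-1,1\}^\nu$, with $L\ge1$, agree with $p$ on its support and satisfy $z^0+z^L=2p$. If $p\pm\frac12(z^l-z^{l-1})\in Q$ for $l=1,\dots,L$, then $p\in Q^1$.*

*Proof:* Let $w^Tx\le w_0$ be valid for $Q$ and put $\theta=w_0-w^Tp$. By hypothesis, consecutive terms of the sequence $w^T(z^l-p)$ differ by at most $2\theta$. The last term is the negative of the first, so some term lies in $[-\theta,\theta]$. For that index, both binary points $z^l$ and $2p-z^l$ satisfy the inequality. Their midpoint is $p$. □

Let $U$ and $V$ be disjoint sets of size $m$. A *clause* $c$ consists of four pairwise disjoint sets $c_1,c_2\subseteq U$ and $c_3,c_4\subseteq V$, each of size five. We also write $c$ for their union. For a set $\Gamma$ of clauses, $N(\Gamma)$ denotes the union of its members.

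**Lemma 4** *There are an integer $\kappa$ and a real number $\delta\in(0,\frac1{36}]$ such that, for all large $m$, some list $\mathcal C$ of $\kappa m$ clauses has the following properties.*

*(a) For all partitions $U=U^+\cup U^-$ and $V=V^+\cup V^-$ into parts of size at least $m/4$, some clause satisfies $c_1\subseteq U^+$, $c_2\subseteq U^-$, $c_3\subseteq V^+$ and $c_4\subseteq V^-$.*

*(b) $|N(\Gamma)|\ge18|\Gamma|$ for all $\Gamma\subseteq\mathcal C$ with $|\Gamma|\le\delta m$.*

*Proof:* Let $\kappa=2\cdot5^{20}$, $\delta=(1600\,e\,2^{20}\kappa)^{-1}$ and $m\ge80$. Choose the clauses independently. Within a clause, draw the elements uniformly and without replacement.

For given partitions, a clause is as required in (a) with probability at least $5^{-20}$, since $m/4-4\ge m/5$. Hence (a) fails with probability at most $4^me^{-2m}$, which tends to zero.

Now fix $i$ clauses of the list and expose their $20i$ draws in order. Each draw repeats an earlier one with conditional probability at most $10i/(m-9)\le20i/m$. The probability of at least $2i$ repetitions is thus at most $2^{20i}(20i/m)^{2i}$. There are at most $(e\kappa m/i)^i$ choices for the $i$ clauses. So (b) fails with probability at most
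$$\sum_{1\le i\le\delta m}\big(400\,e\,2^{20}\kappa\, i/m\big)^i\le\sum_{i\ge1}4^{-i}=\tfrac13 .$$
For large $m$, both properties hold with positive probability. □

Fix such a list and put $R=\lfloor\delta m\rfloor$. We assume $R\ge2$. Introduce variables $y_v$ for $v\in U\cup V$, and auxiliary variables $s_{c,1},\dots,s_{c,18}$ for each clause $c$. Put $\epsilon_{cv}=1$ for $v\in c_1\cup c_3$ and $\epsilon_{cv}=-1$ for $v\in c_2\cup c_4$. With $y(U)=\sum_{v\in U}y_v$, and likewise for $V$, let $K$ be the polytope in the cube defined by
$$\sum_{v\in c}\epsilon_{cv}y_v-\sum_{j=1}^{18}s_{c,j}=0\qquad(c\in\mathcal C), \tag{5}$$
$$y(U)\ge-\tfrac m4,\qquad y(V)\ge-\tfrac m4,\qquad y(U)+y(V)\le\tfrac m4. \tag{6}$$
We call $\epsilon_{cv}y_v$ the *term* of $v$ in $c$.

In the next proof, expansion is restored after each step by removing a maximal set of poorly expanding clauses. This is a standard device in proof complexity; see for instance [1].

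**Lemma 5** *The polytope $K$ contains no binary point, but $0\in K^R$.*

*Proof:* The inequalities (6) imply $|y(U)|\le m/2$ and $|y(V)|\le m/2$. The signs of a binary point of $K$ would therefore define partitions as in Lemma 4(a). In the clause provided there, all twenty terms equal one, so (5) cannot hold.

For the second assertion, let $0\le t\le R$. Consider a vector $p$ with entries in $\{-1,0,1\}$, and let $S=\{v\in U\cup V:p_v\ne0\}$. We call $p$ a *$t$-state* if some $\Gamma\subseteq\mathcal C$ satisfies the following conditions.

* (S1) The vector $p$ satisfies (5). For $c\in\Gamma$, all 38 variables in the equation of $c$ are nonzero in $p$. For $c\notin\Gamma$, exactly $|c\cap S|$ auxiliary variables of $c$ are nonzero in $p$.
* (S2) $|\Gamma|\le R$ and $|S|\le16|\Gamma|+t$.
* (S3) $|N(\Lambda)\setminus S|\ge16|\Lambda|$ for all $\Lambda\subseteq\mathcal C\setminus\Gamma$ with $|\Lambda|+|\Gamma|\le R$.

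Since $N(\Gamma)\subseteq S$, Lemma 4(b) and (S2) give $18|\Gamma|\le16|\Gamma|+t$. Thus $|\Gamma|\le t/2\le R-1$, and (S3) applies to single clauses. We conclude that
$$|S|\le9t\le m/4,\qquad |c\cap S|\le4\ \text{ for all } c\notin\Gamma. \tag{7}$$
This deduction uses only $N(\Gamma)\subseteq S$, (S2) and (S3). By (S1) and (7), every state lies in $K$. The origin is a $0$-state with $\Gamma=\emptyset$.

We prove by downward induction on $t$ that every $t$-state lies in $K^{R-t}$. The case $t=R$ has just been settled. Let $t<R$, put $Q=K^{R-t-1}$, and let $p$ be a $t$-state with sets $S$ and $\Gamma$.

A *move* is a vector $d$ of the following kind. For one element $v\notin S$ we have $d_v=\pm1$. In each clause $c$ containing $v$, one auxiliary variable on which $p$ vanishes has the entry $\epsilon_{cv}d_v$. All other entries of $d$ are zero. A move satisfies (5), and its negative is again a move.

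*Step 1: $p+d\in Q$ for every move $d$.*

Let $v$ be the element changed by $d$. Put $p'=p+d$ and $S_1=S\cup\{v\}$. No clause of $\Gamma$ contains $v$, so $p'$ satisfies (S1) with $S_1$ and $\Gamma$. Choose an inclusionwise maximal $\Lambda\subseteq\mathcal C\setminus\Gamma$ subject to
$$|\Lambda|+|\Gamma|\le R,\qquad |N(\Lambda)\setminus S_1|\le16|\Lambda|.$$
This is possible because the empty set qualifies. Let $\Gamma'=\Gamma\cup\Lambda$ and $S'=S_1\cup N(\Lambda)$.

The sets $S'$ and $\Gamma'$ satisfy (S2) with $t+1$. They also satisfy (S3), since a violating set could be added to $\Lambda$. As $N(\Gamma')\subseteq S'$, they satisfy (7) with $t+1$.

Condition (S3) for $p$ gives
$$|N(\Lambda_0)\setminus S_1|\ge16|\Lambda_0|-1\ge2|\Lambda_0|$$
for every nonempty $\Lambda_0\subseteq\Lambda$. By Hall's theorem we can select a pair of elements of $c\setminus S_1$ for each $c\in\Lambda$, in such a way that the pairs are disjoint.

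We now define a vector $f$. Give it entries $\pm1$ on $S'\setminus S_1$ so that, for each $c\in\Lambda$, the two terms in $c$ of its selected pair cancel. For each $c\notin\Gamma$, consider the elements $u\in c\cap(S'\setminus S_1)$, omitting the pair of $c$ if $c\in\Lambda$. Assign to them distinct auxiliary variables of $c$ on which $p'$ vanishes, and let $f$ have the entry $\epsilon_{cu}f_u$ at the variable assigned to $u$. All other entries of $f$ are zero.

There are $18-|c\cap S_1|$ auxiliary variables available in $c$. For $c\in\Lambda$ this is exactly the number required. For $c\notin\Gamma'$ it is enough, because $|c\cap S'|\le4$.

By construction $f$ satisfies (5), and both $p'+f$ and $p'-f$ are $(t+1)$-states with sets $S'$ and $\Gamma'$. By induction they lie in $Q$, and so does their midpoint $p'$.

*Step 2: there is a walk as in Lemma 3 in which every step is twice a move.*

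Let $c\notin\Gamma$. By (7) we can choose representatives $r_i\in c_i\setminus S$ for $i=1,\dots,4$. The vector $p$ vanishes on $|c\setminus S|-2$ auxiliary variables of $c$. Give each of the other $|c\setminus S|-4$ elements of $c\setminus S$ one of these variables as its own partner. Call the two remaining variables $s'$ and $s''$.

Let $z^0$ agree with $p$ on the support of $p$, equal $1$ on $U\setminus S$, and equal $-1$ on $V\setminus S$. In each clause $c\notin\Gamma$, set every partner equal to the term of its element, and set $(s',s'')=(1,-1)$.

Now flip the elements of $V\setminus S$ one at a time, and afterwards those of $U\setminus S$. Together with an element, flip one auxiliary variable in each clause that contains it, according to these rules.

* If the element has a partner in the clause, flip the partner.
* The term of $r_3$ rises and the term of $r_4$ falls. If $r_3$ is flipped first, raise $s''$ with $r_3$ and lower it again with $r_4$. If $r_4$ is flipped first, lower $s'$ with $r_4$ and raise it again with $r_3$. In both cases $(s',s'')$ returns to $(1,-1)$.
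* Later the term of $r_1$ falls and the term of $r_2$ rises. Lower $s'$ with $r_1$ and raise $s''$ with $r_2$.

Each auxiliary variable changes in the same direction as the term flipped with it. So every step is twice a move. At the end, every coordinate outside the support of $p$ has the opposite of its initial value. Hence the last point is $2p-z^0$.

Steps 1 and 2 and Lemma 3 give $p\in Q^1=K^{R-t}$. This completes the induction. □

**Theorem 2** *There is an $\varepsilon>0$ such that, for all large $n$, some system of three knapsack constraints in $n$ variables has the following properties.*

*(i) The third constraint has weights in $\{0,1\}$, and all data have absolute value $2^{O(n)}$.*

*(ii) The inequality $x_1+x_2\le1$ defines a facet of $\operatorname{conv}(X)$.*

*(iii) The forbidden minor $F=\{x_1=x_2=1\}$ has depth greater than $\varepsilon n$. Equivalently, $s_r(F)=1$ for all $r\le\varepsilon n$.*

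*Proof:* Let $m$ be the largest multiple of 8 with $(2+18\kappa)m+2\le n$. We use the variables of $K$, two further variables $x_1,x_2\in[0,1]$, and dummy variables of weight zero to reach dimension $n$.

Let $E_1,\dots,E_{\kappa m}$ be the left-hand sides of (5), and put $h=\sum_i39^iE_i$. At a binary point each $E_i$ is an integer with $|E_i|\le38$. So $h$ is an integer, and it vanishes only if all $E_i$ vanish. Let $M=m+2m\cdot39^{\kappa m+1}$ and consider
$$\begin{aligned}
y(U)+\tfrac m4+2mh+M(2-x_1-x_2)&\ge0,\\
y(V)+\tfrac m4-2mh+M(2-x_1-x_2)&\ge0,\\
y(U)+y(V)&\le\tfrac m4.
\end{aligned} \tag{8}$$
Return to 0/1 coordinates by writing each variable of $K$ as $2x-1$. The third constraint becomes $\sum_{v\in U\cup V}x_v\le9m/8$, and (i) holds.

Consider a binary solution of (8) with $x_1=x_2=1$. Since $y(U),y(V)\le m$, the first two constraints force $h=0$. The solution would then satisfy (5) and (6), contrary to Lemma 5. If $x_1+x_2\le1$, the first two constraints are redundant by the choice of $M$. Hence $X$ consists of the binary points that satisfy $x_1+x_2\le1$ and the third constraint. It contains the origin and the $n$ affinely independent tight points $e_1$, $e_2$ and $e_1+e_j$ for $j\ge3$. This proves (ii).

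The polytope $P\cap F$ contains a copy of $K$, in which the dummy variables are zero. By induction on $r$, the set $(P\cap F)^r$ contains the corresponding copy of $K^r$. Indeed, an inequality valid for $(P\cap F)^r$ restricts to one valid for $K^r$, and the binary solutions of the restriction remain binary solutions in the larger cube. By Lemma 5 the depth exceeds $R=\lfloor\delta m\rfloor$, which is linear in $n$. □

We can now give the classification announced in the introduction.

**Corollary 1** *Fix integers $g,k\ge0$ and $\Delta\ge1$. Consider all systems in $n$ variables with $g$ arbitrary knapsack constraints and $k$ constraints whose integer weights have absolute value at most $\Delta$. If $g\le1$ or $(g,k)=(2,0)$, the largest depth of a forbidden minor is bounded independently of $n$. In all other cases it is $\Theta(n)$.*

*Proof:* We may always add trivial constraints $0\le0$. The bounded cases then follow from Theorem 1 and Proposition 1. In the other cases $g\ge2$ and $g+k\ge3$, so Theorem 2 gives the lower bound. Finally, Lemma 1(iv), applied to $P\cap F$ with the $n$ coordinate forms and $r=0$, shows that the depth never exceeds $n$. □

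Neither parameter can be removed from the bound of Theorem 1. The system (8) has depth $\Omega(\log\Delta)$ with $k=2$. In 0/1 coordinates, the system (5), (6) consists of $O(m)$ inequalities with weights in $\{-1,0,1\}$. Taking $F$ to be the whole cube, it has depth $\Omega(k)$ with $\Delta=1$. We have not determined the exact order of growth in $k$ and $\Delta$.

## 5 Extension to inequalities with small coefficients

For two knapsacks, a bound on the weights of one constraint controls more than the forbidden minors. It controls every valid inequality with small integer coefficients, for instance the extended cover inequalities. Let
$$P=\{x\in[0,1]^n:a^Tx\le a_0,\ b^Tx\le b_0\},\qquad X_2=\{z\in\{0,1\}^n:b^Tz\le b_0\}.$$

**Theorem 3** *Let $C,\Delta\ge1$ be integers and suppose that $|b_i|\le\Delta$ for all $i$. Let $c^Tx\le c_0$ be valid for $X$, with integer data and $|c_i|\le C$ for all $i$. Then this inequality is valid for $P^r$, where $r=2C(2\Delta+1)+1$.*

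*Proof:* Let $z',z''$ be adjacent vertices of $\operatorname{conv}(X_2)$. Then $(z''-z',\,b^T(z'-z''))$ is a Graver element of the row $(b^T,1)$. Otherwise $z''-z'=g+g'$ for nonzero vectors with disjoint supports such that $b^Tg$ and $b^Tg'$ lie between $0$ and $b^T(z''-z')$. The points $z'+g$ and $z'+g'$ would belong to $X_2$, contrary to adjacency. Thus $\|z''-z'\|_1\le2\Delta+1$.

The polytope $P^1$ is contained in $\{x\in\operatorname{conv}(X_2):a^Tx\le a_0\}$. Each vertex $y$ of the latter set is a vertex of $\operatorname{conv}(X_2)$ or lies on one of its edges. In the first case $y\in X$. In the second case an endpoint of the edge with the least value of $a^Tz$ belongs to $X$. Hence $c^Tx\le c_0+C(2\Delta+1)$ is valid for $P^1$.

Suppose now that $c^Tx\le R$ is valid for $P^t$, where $R>c_0$ is an integer. The polytope $P\cap\{c^Tx=R\}$ has no binary point. By Proposition 1, with $F$ the whole cube, its closure is empty. By monotonicity and Lemma 1(ii), $c^Tx<R$ on $P^{t+1}$. By Lemma 1(iii), $c^Tx\le R-1$ on $P^{t+2}$. Repeating this argument $C(2\Delta+1)$ times proves the theorem. □

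Under the hypothesis of Louveaux and Weismantel, seven rounds therefore yield every valid inequality with coefficients in $\{-1,0,1\}$ and integer right-hand side. The bound on $b$ cannot be dropped.

**Example 2** Keep only the first two constraints of (8), and substitute $x_1=x_2=1$. By the proof of Theorem 2, the inequality
$$\sum_{v\in U\cup V}x_v\ge\tfrac{9m}{8}+1$$
is valid for the binary solutions of these two knapsacks. Their linear relaxation contains $K$. By Lemma 5, a point with $x_v=\frac12$ for all $v\in U\cup V$ survives $\lfloor\delta m\rfloor$ rounds, and there the left-hand side equals $m$. For two unrestricted knapsacks, a cardinality inequality can thus require linearly many rounds, although every valid inequality of the form (1) is obtained in two.
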